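# Sharp lower bounds for the bang-bang formulation of the continuous final open pit problem

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the continuous *Final Open Pit* problem when its slope condition is replaced by the control equation $\nabla p=\kappa(\cos\theta,\sin\theta)$, which Amaya, Hermosilla and Molina proposed as a way to extend their optimality conditions. We assume smooth nondegenerate data and a unique optimal pit, which stays away from the boundary of the site and on some part of which the slope constraint is inactive. The formulation then has the right value but no solution, and the best controls of total variation at most $N$ lose a profit $(K_1+o(1))/N$. If the equation is imposed only on the excavated area, the loss is at least $(K_2-o(1))/N^2$, and $K_2$ cannot be improved under a strict Legendre condition. Both constants are explicit. For a generic Hölder continuous maximal slope, no control of bounded variation exists at all.

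**Keywords** Final open pit · Optimal control · Eikonal equation · Total variation · Lower bounds

## 1 Introduction

The design of an open pit mine starts with the choice of the region to be excavated. This region should be as profitable as possible, its walls must be stable, and the effort needed to extract it is limited. Since Lerchs and Grossmann [14], this Final Open Pit problem has mostly been studied on block models. Alvarez et al [2] introduced a continuous model, in which the pit is described by a depth function $p$ whose slope is bounded by a given function $\kappa(x,p)$. Duality for continuous models was developed by Griewank and Strogies [12] and by Ekeland and Queyranne [10].

Amaya, Hermosilla and Molina [3] obtained optimality conditions for the model of [2]. For a 2D mine they write the slope condition as a controlled differential equation and apply the maximum principle. For a 3D mine they prove a break-even rule, provided the slope constraint is inactive on the whole pit. To remove this restriction, they propose in [3, Sect. 4] to study the control equation

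$$\nabla p=\kappa(x,p)\,u,\qquad u=(\cos\theta,\sin\theta).\tag{1}$$

Here the control ranges over the unit circle instead of the unit disc, so this is a bang-bang formulation.

Our goal is to determine how far this formulation can go. Where the optimal pit is not maximally steep, solutions of (1) can follow it only by oscillating. We prove lower bounds on the profit lost by controls with total variation at most $N$, and we construct profiles showing that the constants are sharp. We assume smooth nondegenerate data and a unique optimal pit, interior to the site, whose slope constraint is inactive somewhere. One of the two constructions also needs a Legendre condition. The slope and capacity constraints may both be active, $\kappa$ may depend on depth, and no regularity of the optimal walls is assumed.

Approximation of subsolutions by exact solutions of equations such as (1) is classical; see Dacorogna and Marcellini [9]. Champion and Croce [8] select solutions of an eikonal system by minimizing the discontinuity set of the gradient. For ordinary differential equations, Caponigro et al [7] give upper bounds on the loss caused by penalizing the variation of a chattering control. The closest sharp results we know are those of Müller [15] and Alberti and Müller [1] on sawtooth functions of one variable, and our exponents $1/3$ and $2/3$ come from the same balance as theirs.

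In two variables, the best pattern in such problems need not be one-dimensional, as Kohn and Müller [13] showed. Equation (1) admits cones, fans and branching creases. Our main point is that none of these beats parallel corrugations to leading order. The proof uses bounded monotone functions of the unknown as test functions, a device familiar from Boccardo and Gallouët [5].

The paper is organized as follows. Section 2 states the problem and proves the lower bounds. Section 3 proves their sharpness and gives two examples. Section 4 lists some remaining questions.

## 2 The saturated open pit problem

To fix ideas, consider a flat 2D mine of length one, with $\kappa=1$. A sawtooth with $n$ teeth and slopes $\pm1$ has a control of variation about $N=4n$. Its mean depth is $1/N$, and its variance is $1/(3N^2)$. We therefore expect a loss of order $N^{-1}$ on ground that should stay untouched, and of order $N^{-2}$ where the marginal gain vanishes.

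### 2.1 Statement of the problem

Let $\Omega\subset\mathbb R^2$ be the site, $p_0$ the initial profile, and $g,e$ the densities of gain and effort. We write $x=(x_1,x_2)$ for position and $z$ for depth.

A Lipschitz function $q$ is *stable* if $|\nabla q|\le\kappa(x,q)$ a.e., and *saturated* on a set if equality holds a.e. on that set. For continuous $\kappa$, stability is equivalent to the condition $L_q(x)\le\kappa(x,q(x))$ of [3], because the Lipschitz modulus satisfies $L_q(x)=\lim_{r\to0}\|\nabla q\|_{L^\infty(B_r(x))}$. Stability is preserved by maxima, minima, continuous gluing and uniform limits.

A *profile* is a stable function $p\ge p_0$ on $\mathbb R^2$ that equals $p_0$ outside $\Omega$. Its profit and effort are

$$J(p)=\int_\Omega\int_{p_0}^{p}g\,dz\,dx,\qquad E(p)=\int_\Omega\int_{p_0}^{p}e\,dz\,dx.$$

It is *admissible* if $E(p)\le c_{\max}$. Its control is $u_p=\nabla p/\kappa(x,p)$, and we put $\operatorname{Var}(p)=|Du_p|(\Omega)\in[0,\infty]$, using the Frobenius norm for matrices. For real $N>0$ we compare three suprema over admissible profiles:

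$$\begin{aligned}
V&=\sup J(p),\\
W_N&=\sup\{J(p): p\text{ saturated on }\Omega,\ \operatorname{Var}(p)\le N\},\\
V_N&=\sup\{J(p): p\text{ saturated on }\{p>p_0\},\ \operatorname{Var}(p)\le N\}.
\end{aligned}$$

Thus $V$ is the value of the Final Open Pit problem and $W_N$ corresponds to (1) as proposed. In $V_N$, the equation is imposed only where one digs. Clearly $W_N\le V_N\le V$.

### 2.2 Standing assumptions

Except in Proposition 1, we assume the following.

**(A1)** The domain $\Omega$ is bounded and smooth. The functions $g,e,\kappa$ on $\mathbb R^3$ and $p_0$ on $\mathbb R^2$ are smooth and bounded, with bounded derivatives. Moreover $\inf e>0$, $0<\kappa_0\le\kappa\le\kappa_1$, and $\sup(|\nabla p_0|-\kappa(x,p_0))<0$.

**(A2)** The optimal profile $\bar p$ is unique, the pit $\Omega_0=\{\bar p>p_0\}$ satisfies $\overline{\Omega_0}\subset\Omega$, and its *floor*

$$F=\{x\in\Omega_0: L_{\bar p}(x)<\kappa(x,\bar p(x))\}$$

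is nonempty.

Since $L_{\bar p}$ is upper semicontinuous, $F$ is open and the slope constraint has a uniform margin on its compact subsets. The hypothesis of [3, Theorem 2] forces $F=\Omega_0$. We write $T=\Omega\setminus\overline{\Omega_0}$ for the untouched ground.

Fix $0\le\psi\in C_c^\infty(F)$ with $\int e(x,\bar p)\psi=1$, and set

$$\bar\lambda=-\int g(x,\bar p)\psi,\qquad \ell=g+\bar\lambda e,\qquad \mathcal L=J+\bar\lambda E,\qquad f(x)=\ell(x,\bar p(x)).$$

The argument of [3, Theorem 2] gives

$$f=0\ \text{ on }F,\qquad f\le0\ \text{ on }T.\tag{2}$$

Indeed, choose $t(s)$ so that $\bar p+s\varphi+t(s)\psi$ has constant effort. The derivative of its profit at $s=0$ is $\int f\varphi$. We may take any $\varphi\in C_c^\infty(F)$, or any nonnegative $\varphi\in C_c^\infty(T)$ with $s\ge0$.

Finally, put

$$\bar\kappa=\kappa(x,\bar p),\qquad m=\frac{\bar\kappa^2-|\nabla\bar p|^2}{\bar\kappa},\qquad a=\big(-\partial_z\ell(x,\bar p)\big)^+,$$

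$$I_T=\int_T\sqrt{|f|\,m}\,dx,\qquad I_F=\int_Fa^{1/3}m^{2/3}\,dx.$$

By (2) and the implicit function theorem, $\bar p$ is smooth on $F\cap\{a>0\}$.

### 2.3 Basics on controls of bounded variation

We need three standard facts. Inequalities between Hessians are understood in the sense of distributions.

**Lemma 1** *Let $\mu$ be a finite nonnegative measure.*

1. *If $u$ is a $BV$ field of unit vectors on a planar open set, then $|\operatorname{div}u|\le|Du|$.*
2. *If two Lipschitz functions satisfy $D^2q\ge-\mu\,\mathrm{Id}$, so does their maximum. The same holds for $D^2q\le\mu\,\mathrm{Id}$ and their minimum.*
3. *If a profile $p$ satisfies one of these inequalities in $\Omega$, and $G\subset\Omega$ is open with piecewise smooth boundary, then $|Du_p|(G)\le C(\mu(G)+\mathcal H^1(\partial G)+1)$.*

*Proof* Write $Du=A|Du|$. On the jump set, $A$ has rank one. On the diffuse part, the chain rule [4, Theorem 3.96] applied to $|u|^2=1$ gives $u^{\mathsf T}A=0$, so $A$ has rank one there too. Hence $|\operatorname{tr}A|\le1$, which proves 1.

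For 2, mollify both functions and $\mu$. Then approximate the maximum by $k^{-1}\log(e^{kq_1}+e^{kq_2})$, whose Hessian dominates a convex combination of $D^2q_1$ and $D^2q_2$.

For 3, a positive semidefinite matrix is bounded by its trace, so $|D^2p|\le\pm\Delta p+4\mu$. Test this against cutoff functions of $G$, and use that $p$ and $1/\kappa(x,p)$ are Lipschitz. □

### 2.4 Lower bounds

The key estimate says that a saturated profile cannot concentrate near a surface that is not saturated.

**Lemma 2** *Let $U\Subset\Omega$ be open, with $\bar p$ smooth near $\overline U$. Along a sequence $N\to\infty$, let $p_N\to\bar p$ uniformly and $h_N\to\bar p$ in $C^2(\overline U)$, where $p_N$ is a profile saturated on $U$ with $\operatorname{Var}(p_N)\le N$. If $0\le\varphi\in C_c(U\times\mathbb R)$ and $\int\varphi(x,t)\,dt\le2$ for all $x$, then*

$$\limsup_{N\to\infty}\int_U m(x)\,\varphi\big(x,N(p_N-h_N)\big)\,dx\le1.$$

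*Proof* By mollification we may take $\varphi$ smooth. The function

$$\Phi(x,t)=\int_{-\infty}^t\varphi(x,s)\,ds-\frac12\int_{\mathbb R}\varphi(x,s)\,ds$$

satisfies $|\Phi|\le1$ and vanishes for $x$ outside a compact subset of $U$. Put $w=N(p_N-h_N)$ and $b=(\nabla p_N+\nabla h_N)/\kappa(x,p_N)$.

The field $b-u_{p_N}$ is uniformly Lipschitz, so Lemma 1 gives $|\operatorname{div}b|(U)\le N+O(1)$. By saturation,

$$b\cdot\nabla w=N\,\frac{\kappa(x,p_N)^2-|\nabla h_N|^2}{\kappa(x,p_N)}=N(m+o(1))$$

uniformly in $U$. Therefore

$$N\int_U(m+o(1))\varphi(x,w)\,dx+O(1)=\int_Ub\cdot\nabla[\Phi(x,w)]\,dx\le N+O(1).\qquad\square$$

The next lemma turns a deviation from the floor into a loss of profit. Because the problem is not convex, $\bar p$ need not maximize $\mathcal L$. We therefore compare only profiles of equal effort.

**Lemma 3** *Let $U\Subset\Omega$ be open and let $h$ be smooth near $\overline U$, with*

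$$h>p_0,\qquad|\nabla h|<\kappa(x,h),\qquad\ell(x,h)=0,\qquad\partial_z\ell(x,h)<0\quad\text{on }\overline U.$$

*There are $M,\eta_0>0$ with the following property. Suppose that $0<\eta\le\eta_0$, that the closed $M\eta$-neighborhood $K'$ of a compact set $K$ lies in $U$, and that an admissible $p$ satisfies $|p-h|\le\eta$ on $K'$. Then, for some $\tilde h$ with $\|\tilde h-h\|_{C^2(\overline U)}\le M\eta$,*

$$V-J(p)\ge\frac12\int_K\big(-\partial_z\ell(x,h)-M\eta\big)(p-\tilde h)^2\,dx.$$

*Proof* For small $s$, the equation $(\ell+se)(x,h_s)=0$ defines a smooth family with $h_0=h$ and $\partial_sh_s>0$. Choose $M_1$ so that $h_{-M_1\eta}\le h-\eta$ and $h_{M_1\eta}\ge h+\eta$ for small $\eta$. Let $2\gamma$ be the least slope margin of $h$, and put $\chi=\gamma\operatorname{dist}(\cdot,K)$. For $|s|\le M_1\eta$ define

$$p^s=\max\{h_s-\chi,\ \min\{p,\ h_s+\chi\}\}\ \text{ in }K',\qquad p^s=p\ \text{ elsewhere}.$$

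If $M$ is large, then $p^s=p$ on $\partial K'$. If $\eta_0$ is then small, $h_s\pm\chi$ are stable in $K'$ and $h_s>p_0$. So $p^s$ is a profile, which lies between $p$ and $h_s$ in $K'$ and equals $h_s$ on $K$.

We have $p^{-M_1\eta}\le p\le p^{M_1\eta}$, so $E(p^s)=E(p)$ for some $s$. For this $s$,

$$V-J(p)\ge J(p^s)-J(p)=\int_{K'}\int_p^{p^s}(\ell+se)\,dz\,dx.$$

The inner integral is nonnegative, because $\ell+se$ has the sign of $h_s-z$. Restrict to $K$ and apply Taylor's formula at $\tilde h=h_s$. □

**Theorem 1** *Under (A1) and (A2),*

$$\liminf_{N\to\infty}N(V-W_N)\ge I_T^2,\qquad\liminf_{N\to\infty}N^2(V-V_N)\ge\frac{I_F^3}{6}.$$

*Proof* In each case we may assume that the right side is positive and the left side is finite. Take a sequence realizing the lower limit, and competitors $p=p_N$ within $N^{-3}$ of the supremum. Then $J(p)\to V$. By the Arzelà–Ascoli theorem and uniqueness, $p\to\bar p$ uniformly.

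1\. *The bound for $V_N$.* Take $\zeta\in C_c(F\cap\{a>0\})$ with $0\le\zeta\le1$, and let $K$ be its support. Lemma 3 with $h=\bar p$ provides $h_N\to\bar p$ in $C^2$ near $K$ such that

$$N^2(V-J(p))\ge(1-o(1))\int_K\frac a2w^2\,dx,\qquad w=N(p-h_N).$$

Define on $K$, and extend by zero,

$$r=\zeta I_F(m/a)^{1/3},\qquad\varphi(x,t)=\frac{3a}{2mI_F^3}(r^2-t^2)^+.$$

Then $\int\varphi\,dt=2\zeta^3\le2$ and $\frac a2t^2\ge\frac a2r^2-\frac13I_F^3\,m\varphi$. For large $N$, the profile $p$ is saturated near $K$, so Lemma 2 gives

$$\liminf N^2(V-J(p))\ge\frac{I_F^2}2\int\zeta^2a^{1/3}m^{2/3}\,dx-\frac{I_F^3}3.$$

Letting $\zeta$ increase to $1$ gives $I_F^3/6$.

2\. *The bound for $W_N$.* Take $\zeta\in C_c(T\cap\{f<0\})$ with $0\le\zeta<1$ and support $K$. Let $U\Subset T\cap\{f<0\}$ be a neighborhood of $K$. For a small fixed $\gamma>0$, replace $p$ in $U$ by $\min\{p,\ p_0+\gamma\operatorname{dist}(\cdot,K)\}$. For large $N$ this gives a profile $p'$. With $v=E(p)-E(p')=o(1)$ and some fixed $c>0$,

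$$\mathcal L(p')-\mathcal L(p)\ge\max\Big\{cv,\ (1-o(1))\int_K|f|(p-p_0)\Big\}.$$

We now spend the saved effort on the floor. In a fixed disc $B\Subset F$ with center $x_0$, replace $p'$ by $\max\{p',\ \bar p+t-\gamma|x-x_0|\}$. By continuity, some $t=o(1)$ gives a profile $p''$ with $E(p'')=E(p)$. Since $f=0$ on $B$, we have $|\mathcal L(p'')-\mathcal L(p')|\le o(1)v$. Hence

$$N(V-J(p))\ge(1-o(1))\int_K|f|\,w\,dx,\qquad w=N(p-p_0)\ge0.$$

Put

$$r=2\zeta I_T\sqrt{m/|f|},\qquad\varphi(x,t)=\frac{|f|}{mI_T^2}\big(r-\max\{t,-kt\}\big)^+.$$

For $k$ large, $\int\varphi\,dt=2\zeta^2(1+1/k)\le2$. Also $|f|t\ge|f|r-I_T^2m\varphi$ for $t\ge0$. Lemma 2 with $h_N=p_0$ gives the lower bound $2I_T\int\zeta\sqrt{|f|m}-I_T^2$. Let $\zeta$ increase to $1$. □

**Remark 1** Since $|Du|\le|D\theta|$, the first bound also holds when the budget $N$ is placed on the angle in (1).

## 3 Sharpness of the lower bounds

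We now build profiles that attain these constants. They consist of corrugations, joined to one another and to the walls of the pit by cones. The difficulty is that $\nabla\bar p$ is not known to have bounded variation, while an error of order $1/N$ on the walls could cost much more than $N^{-2}$.

### 3.1 Basics on cones and corrugations

For a Lipschitz path $\xi:[0,1]\to\mathbb R^2$ from $y$ to $x$, solve $z'=\pm\kappa(\xi,z)|\xi'|$ with $z(0)=b$. Let $\Gamma^+_{y,b}(x)$ be the infimum of $z(1)$ over all paths for the sign $+$. Let $\Gamma^-_{y,b}(x)$ be the supremum for the sign $-$. We call these functions *cones*. The following arguments are standard for value functions; see Cannarsa and Sinestrari [6].

**Lemma 4** *Cones are stable and saturated on $\mathbb R^2$, and depend continuously on $(y,b)$. For $x,y$ in a bounded set, they have the following properties.*

1. *If $q$ is stable on $\mathbb R^2$, then $q(y)\le b$ implies $q\le\Gamma^+_{y,b}$, and $q(y)\ge b$ implies $q\ge\Gamma^-_{y,b}$.*
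2. *$|\Gamma^\pm_{y,b}-\Gamma^\pm_{y,b'}|\le C|b-b'|$, and $\Gamma^\pm_{y,b}(x)=b\pm\kappa(y,b)|x-y|+O(|x-y|^2)$.*
3. *For $|v|\le|x-y|/2$,*
$$\pm\big(\Gamma^\pm_{y,b}(x+v)+\Gamma^\pm_{y,b}(x-v)-2\Gamma^\pm_{y,b}(x)\big)\le C|v|^2/|x-y|.$$
*In particular, $\pm D^2\Gamma^\pm_{y,b}\le C|x-y|^{-1}\mathrm{Id}$.*

*Proof* We treat $\Gamma=\Gamma^+_{y,b}$, the other case being symmetric. Point 1 is the comparison principle for scalar differential inequalities. Comparison with a segment shows that we may restrict to paths of constant speed $l$, with $|x-y|\le l\le\kappa_1|x-y|/\kappa_0$. Point 2 follows from this and Gronwall's lemma. Points 1 and 2 give continuity in $(y,b)$.

Appending a short segment to a path shows that $\Gamma$ is stable. Stopping a nearly optimal path at its last point $x_r$ on $\partial B_r(x)$ gives $\Gamma(x)-\Gamma(x_r)\ge(\kappa(x,\Gamma(x))-o(1))r$. Hence $\Gamma$ is saturated.

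For 3, replace a nearly optimal path by $\xi(t)+tv$. The right side of the differential equation becomes $\kappa(\xi+tv,z)|\xi'+v|$. Its first and second derivatives in $(z,v)$ are bounded, except for the second derivative in $v$, which is $O(1/l)$. So $z(1)$ has Hessian $O(1/l)$ in $v$. The distributional inequality extends across $y$, because a cutoff at scale $r$ makes an error $O(r)$. □

We abbreviate $\Gamma_y^\pm=\Gamma^\pm_{y,\bar p(y)}$. Suppose that $\bar p$ is differentiable at $x$ with $|\nabla\bar p(x)|=\bar\kappa(x)$. Then, for every neighborhood $U$ of $x$,

$$\min_{y\in U\cap\delta\mathbb Z^2}|\Gamma^\pm_y(x)-\bar p(x)|=o(\delta)\qquad\text{as }\delta\to0.\tag{3}$$

Indeed, fix $k>1$ and take a grid point $y$ nearest to $x\mp k\delta\,u_{\bar p}(x)$. By point 2 and differentiability, the error is

$$\bar\kappa(x)\big(|x-y|-|u_{\bar p}(x)\cdot(x-y)|\big)+o(\delta)\le\frac{\kappa_1\delta}{k-1}+o(\delta).$$

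We turn to corrugations. Where $\bar p$ is smooth and $m>0$, put

$$\rho=\sqrt{\bar\kappa^2-(\partial_1\bar p)^2},\qquad H=\frac{\bar\kappa m}{2\rho},\qquad\Theta(x,s)=\min\{(\rho+\partial_2\bar p)s,\ (\rho-\partial_2\bar p)(1-s)\}$$

for $s\in[0,1]$, and extend $\Theta$ periodically in $s$. The values of $\Theta(x,\cdot)$ are uniformly distributed on $[0,H(x)]$. Their mean is $H/2$ and their variance is $H^2/12$. All squares below are closed, with sides parallel to the axes.

**Lemma 5** *Let $\bar p$ be smooth with $m>0$ near a square $Q$. Let $\tau>0$, and let $\beta$ range over a set of smooth functions bounded in $C^3$ near $Q$. For large $N$ there is a saturated function $R$ on $Q$, depending continuously on $\beta$, such that*

$$N(R-\bar p)=\beta-\tau\,\Theta(x,Nx_2/\tau)+O(1/N),$$

$$|Du_R|(Q')=N\int_{Q'}\frac{2m}{\tau H}\,dx+O(1)\quad\text{for each square }Q'\subset Q.$$

*Proof* On each line $x_2=s_k:=k\tau/N$ near $Q$, prescribe $v=\bar p+\beta/N$ and solve

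$$\partial_2v=\pm\sqrt{\kappa(x,v)^2-(\partial_1v)^2}.$$

These Cauchy problems are uniformly noncharacteristic. The method of characteristics [11, Sect. 3.2] gives solutions $v_k^\pm$ on strips of fixed width, with uniform $C^2$ bounds and continuous dependence on the data.

Set $R=\max\{v_k^-,v_{k+1}^+\}$ for $s_k\le x_2\le s_{k+1}$. On this strip the two gradients are $(\partial_1\bar p,\mp\rho)+O(1/N)$. As $\rho>|\partial_2\bar p|$, the pieces agree on the lines, and Taylor's formula gives the first assertion.

Each period contains two creases: a line, and a graph of slope $O(1/N)$. Across each of them $u_R$ jumps by $2\rho/\bar\kappa+O(1/N)$. Elsewhere its derivative is bounded. Since $4\rho/\bar\kappa=2m/H$, the second assertion follows. □

### 3.2 The walls of the optimal pit

Let $Z=\{x\in\overline{\Omega_0}:f(x)=0\}$ be the break-even set, and put $d=\operatorname{dist}(\cdot,Z)$. Then $F\subset Z$ and $|f|\le Cd$. For the sharpness of the second bound we use the strict Legendre condition

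**(A3)** $a>0$ almost everywhere on $Z$.

It holds, for instance, if $\partial_z(g/e)<0$.

**Lemma 6** *The profile $\bar p$ is saturated on $\overline{\Omega_0}\setminus Z$. Its Hessian is locally a measure in $\Omega\setminus Z$, and*

$$|D^2\bar p|(\Omega\cap\{d>\delta\})=o(1/\delta)\qquad\text{as }\delta\to0.\tag{4}$$

*Under (A3), $\bar p$ is saturated on $\Omega_0\setminus F$.*

*Proof* 1\. Suppose that a profile $q$ equals $\bar p$ on $F$, and that $v=E(q)-E(\bar p)$ is small. Then $q+t\psi$ has effort $E(\bar p)$ for some $t=O(|v|)$. By (2) and optimality,

$$\mathcal L(q)\le\mathcal L(\bar p)+Cv^2.\tag{5}$$

Let $U^+=\{x\in\Omega:f>0\}$. By (2) and (A2), $\partial U^+\subset Z$. For $x\in U^+$ and small $r$, replace $\bar p$ in $B_r(x)$ by $\min_{y\in\partial B_r(x)}\Gamma_y^+$. This gives a profile $q\ge\bar p$ with $v=O(r^3)$ and $\mathcal L(q)-\mathcal L(\bar p)\ge cv$, where $c>0$ is independent of $r$. By (5), $q=\bar p$. Thus

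$$\bar p(x)=\Gamma_y^+(x)\quad\text{for some }y\in\partial B_r(x).\tag{6}$$

Letting $r\to0$ shows that $|\nabla\bar p(x)|=\bar\kappa(x)$ if $\bar p$ is differentiable at $x$.

Among all $y\in\overline\Omega$ with $\bar p(x)=\Gamma_y^+(x)$, choose one minimizing $\bar p(y)$. If $y\in U^+$, then (6) provides $y'$ with $\bar p(y)=\Gamma^+_{y'}(y)>\bar p(y')$. Lemma 4 gives $\bar p\le\Gamma^+_{y'}\le\Gamma_y^+$, which contradicts minimality. Hence $y\notin U^+$ and $|x-y|\ge d(x)$. Since $\Gamma_y^+$ touches $\bar p$ from above at $x$, we obtain $D^2\bar p\le(C/d)\,\mathrm{Id}$ in $U^+$.

2\. Consider the open set $U^-=\Omega\setminus(Z\cup U^+)$. For $x\in U^-\cap\Omega_0$ we have $f(x)<0$. The symmetric argument gives saturation, and a point $y\notin U^-\cap\Omega_0$ with $\bar p(x)=\Gamma_y^-(x)$. This point belongs to $\Omega_0$, since otherwise $\Gamma_y^-\le p_0$. So again $|x-y|\ge d(x)$.

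At the other points of $U^-$, the smooth function $p_0$ touches $\bar p$ from below. Therefore $D^2\bar p\ge-(C/d)\,\mathrm{Id}$ in $U^-$. The gradient of a semiconvex function is continuous on the set where it exists, so saturation extends to $U^-\cap\partial\Omega_0$.

3\. It follows that $|D^2\bar p|\le\mp\Delta\bar p+C/d$ in $U^\pm$. Test this against $\zeta\,(d-\eta)^+\mathbf 1_{U^\pm}$, where $0\le\zeta\in C_c^\infty(\Omega)$ equals one near $\overline{\Omega_0}$. These test functions are uniformly Lipschitz. Letting $\eta\to0$ shows that $d$ is integrable with respect to $|D^2\bar p|$ on $\Omega\setminus Z$. Since $\delta\mathbf 1_{\{d>\delta\}}\le d$, dominated convergence gives (4).

4\. Assume (A3). Almost every $x_0\in Z\cap\Omega_0$ is a density point of $Z$ at which $\bar p$ is differentiable and $a>0$. Near such a point, let $h$ be the smooth solution of $\ell(x,h)=0$ with $h(x_0)=\bar p(x_0)$. Then $h=\bar p$ on $Z$ near $x_0$, so $\bar p-h=o(|x-x_0|)$.

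If $|\nabla\bar p(x_0)|<\bar\kappa(x_0)$, Lemma 3 applies to $p=\bar p$, with $K=\overline{B_r(x_0)}$ and $\eta=o(r)$. For small $r$ it gives $\bar p=\tilde h$ on $K$. Hence $x_0\in F$. □

### 3.3 Nearly optimal saturated profiles

**Theorem 2** *Under (A1) and (A2),*

$$\lim_{N\to\infty}N(V-W_N)=I_T^2.$$

*If (A3) also holds, then*

$$\liminf_{N\to\infty}N^2(V-V_N)=\frac{I_F^3}6>0,$$

*and this lower limit is a limit whenever $\partial Z$ has upper box dimension less than $2$.*

*Proof* By Theorem 1, only upper bounds on the losses are needed. Fix a small $\varepsilon>0$. Constants $C$ are independent of $\varepsilon$ and $N$. The symbols $O$ and $o$ refer to $N\to\infty$ and may depend on all earlier choices. We divide the proof into four parts.

1\. *Common framework.* For $W_N$, let $G=T$ and let $\sigma$ be proportional to $\sqrt{(|f|+\varepsilon)m}$. For $V_N$, let $G=F\cap\{a>0\}$ and let $\sigma$ be proportional to $a^{1/3}m^{2/3}$. In both cases normalize $\int_G\sigma=1-\varepsilon$.

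Choose finitely many disjoint squares $Q_i\subset G$ whose union $\mathcal Q$ satisfies $|G\setminus\mathcal Q|\le\varepsilon^5$. Take them so small that, for suitable $\tau_i>0$,

$$(1-\varepsilon)\sigma\le\frac{2m}{\tau_iH}\le\sigma\quad\text{on }Q_i.\tag{7}$$

Choose squares $Q_i'\subset\operatorname{int}Q_i$ with $\sum_i\int_{Q_i\setminus Q_i'}\sigma\le\varepsilon^2$. Let $\chi=\gamma\operatorname{dist}(\cdot,\mathbb R^2\setminus\mathcal Q)$, with $\gamma>0$ small compared with the slope margin of $\bar p$ near $\mathcal Q$. In particular, $\bar p\pm\chi$ are stable.

Put $\delta=\varepsilon^{-2}/N$. Let $Y_1$ consist of the points of $\delta\mathbb Z^2\setminus\mathcal Q$ within distance $\delta$ of $\Omega$. Let $Y_2\subset\partial\mathcal Q$ be an $N^{-3/2}$-net with $O(N^{3/2})$ points. For large $N$, every point of $\Omega\setminus\mathcal Q$ is within $2\delta$ of $Y_1\cup Y_2$, and

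$$\int_\Omega\frac{dx}{\operatorname{dist}(x,Y_1\cup Y_2)}\le\frac{|\Omega|}\delta+2\pi\delta\,\#(Y_1\cup Y_2)\le\frac C\delta.\tag{8}$$

Let $R_i$ be corrugations on $Q_i$ given by Lemma 5 with $\tau=\tau_i$. Suppose that a profile $p$ equals $R_i$ near each $Q_i'$ and that, for one choice of sign,

$$\pm D^2p\le\Big(\mu_0+\sum_i|D^2R_i|\Big)\mathrm{Id}\ \text{ in }\Omega,\qquad\mu_0\ge0,\quad\mu_0(\Omega)\le C/\delta.\tag{9}$$

Apply Lemma 5 on the $Q_i'$ and Lemma 1 on their complement. Using (7) and $|D^2R_i|\le C(|Du_{R_i}|+dx)$, we get

$$\operatorname{Var}(p)\le N(1-\varepsilon+C\varepsilon^2)+O(1)\le N\tag{10}$$

for $\varepsilon$ small and $N$ large.

2\. *The construction for $W_N$.* Let $q=\bar p+t\psi/N$, with $t$ in a bounded interval $[-t_0,0]$, and put

$$P=\min_{y\in Y_1\cup Y_2}\Gamma^+_{y,q(y)}.$$

By Lemma 4, $P\ge q+\chi$ everywhere, and $P\le q+4\kappa_1\delta$ on $\Omega\setminus\mathcal Q$. Take $R_i$ with $\beta=\tau_iH+N^{-1/4}$. Then $R_i\ge p_0+N^{-5/4}/2$, while $P\le p_0+2\kappa_1N^{-3/2}<R_i$ on $\partial Q_i$.

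The method of characteristics also gives a smooth saturated function $R_0$ on an inner collar of $\partial\Omega$, with $R_0=p_0$ on $\partial\Omega$ and $R_0\ge p_0+c\operatorname{dist}(\cdot,\partial\Omega)$. Take the collar disjoint from $\mathcal Q\cup\overline{\Omega_0}$. For large $N$, we have $P<R_0$ on its inner edge.

Define $p=\min\{P,R_i\}$ on $Q_i$, $p=\min\{P,R_0\}$ on the collar, and $p=P$ elsewhere in $\Omega$. This is a profile saturated on $\Omega$, and it equals $R_i$ near $Q_i'$. Lemmas 1 and 4 together with (8) give (9). Hence $\operatorname{Var}(p)\le N$.

We have $0\le p-q\le M/N$, with $M$ independent of $t$, $t_0$ and $N$. If $t_0$ is large enough, continuity therefore provides $t\in[-t_0,0]$ with $E(p)=E(\bar p)$. Since $f\psi=0$,

$$N(V-J(p))=N\big(\mathcal L(\bar p)-\mathcal L(p)\big)=-\int_\Omega f\,N(p-q)\,dx+o(1).$$

The integral over $\overline{\Omega_0}$ tends to zero, by Lemma 6, (3) and dominated convergence. The set $T\setminus\mathcal Q$ contributes at most $C\varepsilon^3$. On $Q_i$ we have $N(p-q)\le\tau_i(H-\Theta)+o(1)$. Averaging over the periods and using (7), we obtain

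$$\limsup N(V-W_N)\le\sum_i\int_{Q_i}|f|\frac{\tau_iH}2+C\varepsilon^3\le\frac1{(1-\varepsilon)^2}\Big(\int_T\sqrt{(|f|+\varepsilon)m}\Big)^2+C\varepsilon^3.$$

Letting $\varepsilon\to0$ proves the first formula.

3\. *The construction for $V_N$.* Here we keep the walls essentially unchanged away from $Z$. Let $S$ be the union of the squares of the grid $\delta\mathbb Z^2$ that meet $\{d\le2\delta\}$. Then $\{d\le2\delta\}\subset S\subset\{d<4\delta\}$. Every edge of $\partial S$ borders a grid square contained in $\{2\delta<d<6\delta\}$. So there are at most $4\omega(\delta)/\delta^2$ such edges, where

$$\omega(\delta)=|\{2\delta<d<6\delta\}|.$$

By Fubini's theorem, $\int_0^1\omega(\delta)\,\delta^{-1}\,\mathrm d\delta<\infty$. Hence there are arbitrarily large $N$ for which

$$\omega(\delta)\log(1/\delta)\le1.\tag{11}$$

If $\partial Z$ has upper box dimension less than $2$, then (11) holds for all large $N$. From now on we assume (11).

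Let $Y_3$ consist of a $\delta^3$-net, with at most $2\delta^{-2}$ points, on each edge of $\partial S$. Over the $\delta$-neighborhood of one edge, the reciprocal distance to its net has integral at most $C\delta\log(1/\delta)$. To see this, use the distance to the line of the edge where it exceeds $\delta^3$. On the remaining strip, argue as in (8) with radius $\delta^3$. By (11), estimate (8) therefore also holds for $Y_1\cup Y_2\cup Y_3$.

Take $R_i$ with $\beta=\tau_iH/2+t$, where $|t|\le1$. Fix $M\ge1$ with $R_i\le\bar p+(M-1)/N$ for all $i$ and $t$. Let $P$ be the maximum of the cones $\Gamma^-_{y,b}$ with

$$b=\bar p(y)\ \text{ on }Y_1,\qquad b=\bar p(y)+M/N\ \text{ on }Y_2,\qquad b=\bar p(y)+3\kappa_1\delta^3\ \text{ on }Y_3.$$

Then $P>\max\{R_i,\bar p\}$ on $\partial Q_i$, $P>\bar p$ on $\partial S$, and $P\ge\bar p-4\kappa_1\delta$ on $\Omega\setminus\mathcal Q$. The function

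$$q=\bar p-\chi+\big(M/N-\gamma\operatorname{dist}(\cdot,\partial\mathcal Q)\big)^+$$

is stable for large $N$. By Lemma 4 it dominates the cones from $Y_1\cup Y_2$, and

$$P\le q+C\delta^3\quad\text{in }\Omega.\tag{12}$$

Moreover, $P\le p_0$ near $\partial\Omega$. For the cones from $Y_1\cup Y_2$ this follows from the bound by $q$. The cones from $Y_3$ are at most $\bar p-\chi_0+C\delta^3$, where $\chi_0\ge0$ is a fixed function, small in Lipschitz norm, that vanishes near $\overline{\Omega_0}$ and is positive on $\partial\Omega$.

Now define

$$p=\begin{cases}\max\{P,\bar p\}&\text{in }\Omega\setminus S,\\ \max\{P,p_0\}&\text{in }S\setminus\mathcal Q,\\ \max\{P,R_i\}&\text{in }Q_i.\end{cases}$$

Since $p=P$ near $\partial S\cup\partial\mathcal Q$, this is a profile. By Lemma 6 it is saturated on $\{p>p_0\}$. By (12) it equals $R_i$ in $Q_i$, except within distance $O(1/N)$ of $\partial Q_i$. Lemmas 1 and 4 give (9) with

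$$\mu_0=\frac{C\,dx}{\operatorname{dist}(x,Y_1\cup Y_2\cup Y_3)}+\mathbf 1_{\{d>\delta\}}|D^2\bar p|,$$

whose last term is controlled by (4). Thus $\operatorname{Var}(p)\le N$.

4\. *Effort and profit for $V_N$.* The function $w=N(p-\bar p)$ is bounded uniformly in $N$ and $t$, and is independent of $t$ outside $\mathcal Q$. It has the following properties.

- Outside $S$, we have $0\le w\le O(N^{-2})$, by (12).
- Almost everywhere outside $F$, we have $w\to0$. The upper bound is (12). For the lower bound, $w\ge0$ outside $S$ and on $Z\setminus\Omega_0$, while Lemma 6 and (3) apply on $(Z\cap\Omega_0)\setminus F$.
- Apart from a set of measure $O(1/N)$, we have $|w|\le C\varepsilon^{-2}$ on $F\setminus\mathcal Q$, and $w=t+\tau_i(H/2-\Theta)+O(1/N)$ on $Q_i$.

By (A3), $|F\setminus\mathcal Q|\le\varepsilon^5$. Hence, uniformly in $t$,

$$\Big|N\big(E(p)-E(\bar p)\big)-t\int_{\mathcal Q}e(x,\bar p)\,dx\Big|\le C\varepsilon^3+o(1).$$

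So some $t$ with $|t|\le C\varepsilon^3$ gives $E(p)=E(\bar p)$. For this $t$, Taylor's formula for $\mathcal L$ yields

$$N^2(V-J(p))\le N\int_\Omega|f||w|\,dx+\frac12\int_\Omega aw^2\,dx+o(1).$$

The first term tends to zero. Indeed, it is $O(1/N)$ outside $S$. In $S$, the function $N|f|$ is bounded and vanishes on $Z$, and $|S\setminus Z|\to0$.

By averaging and (7), the second term is at most

$$\sum_i\int_{Q_i}\frac{a\tau_i^2H^2}{24}\,dx+C\varepsilon+o(1)\le\frac{I_F^3}{6(1-\varepsilon)^4}+C\varepsilon+o(1).$$

Let $N\to\infty$ subject to (11), and then let $\varepsilon\to0$. □

**Corollary 1** *Under (A1) and (A2), the supremum of $J$ over admissible solutions of (1) equals $V$ and is not attained. If (A3) also holds, every admissible $p$ that is saturated on $\{p>p_0\}$ and has $J(p)\ge V-\eta$ satisfies*

$$\operatorname{Var}(p)\ge(1-o(1))\sqrt{I_F^3/(6\eta)}\qquad\text{as }\eta\to0.$$

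*Proof* By Theorem 2, $W_N\to V$. A maximizer would equal $\bar p$, which is not saturated on $F$. Under (A3), Theorem 1 and monotonicity give $V_N<V$ for every $N$. Thus $\operatorname{Var}(p)\to\infty$ as $\eta\to0$, and Theorem 1 applies with $N=\operatorname{Var}(p)$ whenever this is finite. □

### 3.4 Two examples

We first give an instance with active walls that satisfies all our hypotheses.

**Example 1** Let $\Omega=B_2(0)$, $\kappa=e=1$ and $p_0=0$, with $c_{\max}$ large. Write $r=|x|$, and put

$$r_1=\tfrac23,\qquad r_2=\tfrac23(1+\sqrt2),\qquad h=\tfrac29+\tfrac{2\sqrt2}3-\tfrac12r^2,\qquad g=h-z,$$

with $g$ cut off away from the reachable region. Let $\bar p=h$ for $r\le r_1$, and $\bar p=(r_2-r)^+$ otherwise. With $f=h-\bar p$, every profile satisfies

$$J(p)-J(\bar p)=\int f(p-\bar p)-\frac12\int(p-\bar p)^2.$$

We have $f=0$ for $r\le r_1$ and $f<0$ for $r\ge r_2$. On $[r_1,r_2]$, the function

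$$A(r)=\int_{r_1}^rf(s)\,s\,ds=\tfrac18(r-r_1)^2\big(\tfrac89-(r-r_1)^2\big)$$

is nonnegative and vanishes at both ends. Along each radius, therefore,

$$\int_{r_1}^{r_2}f(p-\bar p)\,r\,dr=-\int_{r_1}^{r_2}A\,(\partial_rp+1)\,dr\le0.$$

So $\bar p$ is the unique optimum. Here $F=B_{2/3}(0)$, $a=1$, $m=1-r^2$ on $F$, and $\partial Z$ consists of two circles. Theorem 2 gives

$$\lim_{N\to\infty}N^2(V-V_N)=\frac16\Big[\frac{3\pi}5\Big(1-\big(\tfrac59\big)^{5/3}\Big)\Big]^3\approx0.272.$$

In [3], the maximal slope is only assumed continuous in the horizontal variables. Our second example shows that Theorem 2 fails completely at that level of generality.

**Proposition 1** *Let $0<\alpha<1$, and let $X$ be the set of strictly positive functions in the closure of $C^\infty(\overline\Omega)$ in $C^{0,\alpha}(\overline\Omega)$. For a residual set of $\kappa=\kappa(x)$ in $X$, equation (1) has no solution with $u\in BV(B)$ on any disc $B\subset\Omega$.*

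*Proof* For a rational disc $B\subset\Omega$ and $n\in\mathbb N$, let $X_{B,n}$ be the set of $\kappa\in X$ for which some unit field $u$ satisfies $|Du|(B)\le n$ and $\operatorname{curl}(\kappa u)=0$ in $B$. By compactness in $BV$, this set is closed in $X$. By Baire's theorem, it suffices to show that its interior is empty.

Otherwise it has a smooth interior point $\kappa$. For large $j$ it then contains

$$\kappa_j=\kappa+\varepsilon_j(\sin jx_1+\sin jx_2),\qquad\varepsilon_j=j^{-(1+\alpha)/2}.$$

Along a subsequence, the corresponding fields $u^j$ converge in $L^1(B)$ to a unit field $u$. Let $\zeta\in C_c^\infty(B)$. Testing the curl equation against $\zeta\cos jx_1$ gives $\int\kappa_ju_2^j\,\zeta\sin jx_1=O(1/j)$. Integration by parts and the $BV$ bound give $\int\kappa u_2^j\,\zeta\sin jx_1=O(1/j)$.

Subtract these and divide by $\varepsilon_j$. Since $j\varepsilon_j\to\infty$, we obtain $\frac12\int u_2\zeta=0$ in the limit. Thus $u_2=0$, and likewise $u_1=0$. This contradicts $|u|=1$. □

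## 4 Future work and final remarks

Under (A1) and (A2), the formulation (1) has no optimal control from which optimality conditions could be derived. Theorems 1 and 2 measure how well it performs as an approximation. Most of its loss, when $I_T>0$, comes from ground that should not be touched. Imposing the equation only on the pit removes that term, but a loss of order $N^{-2}$ remains under (A3). These obstructions concern controls in the circle. With controls in the disc, one recovers the original problem.

Several questions remain open. We do not know whether the second lower limit in Theorem 2 is a limit without any condition on $\partial Z$. We have not determined the sharp constants when the budget is placed on the variation of $\theta$, or on the total length of the creases. Finally, the regularity of $\kappa$ needed for (1) to admit a control of bounded variation lies between Proposition 1 and (A1), and it would be interesting to locate it.

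## References

1. Alberti, G., Müller, S.: A new approach to variational problems with multiple scales. Commun. Pure Appl. Math. **54**, 761–825 (2001)
2. Alvarez, F., Amaya, J., Griewank, A., Strogies, N.: A continuous framework for open pit mine planning. Math. Methods Oper. Res. **73**, 29–54 (2011)
3. Amaya, J., Hermosilla, C., Molina, E.: Optimality conditions for the continuous model of the final open pit problem. Optim. Lett. **15**, 991–1007 (2021)
4. Ambrosio, L., Fusco, N., Pallara, D.: Functions of Bounded Variation and Free Discontinuity Problems. Oxford University Press, Oxford (2000)
5. Boccardo, L., Gallouët, T.: Non-linear elliptic and parabolic equations involving measure data. J. Funct. Anal. **87**, 149–169 (1989)
6. Cannarsa, P., Sinestrari, C.: Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control. Birkhäuser, Boston (2004)
7. Caponigro, M., Ghezzi, R., Piccoli, B., Trélat, E.: Regularization of chattering phenomena via bounded variation controls. IEEE Trans. Autom. Control **63**, 2046–2060 (2018)
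8. Champion, T., Croce, G.: A particular class of solutions of a system of eikonal equations. arXiv:1005.0204
9. Dacorogna, B., Marcellini, P.: Implicit Partial Differential Equations. Birkhäuser, Boston (1999)
10. Ekeland, I., Queyranne, M.: Optimal pits and optimal transportation. ESAIM Math. Model. Numer. Anal. **49**, 1659–1670 (2015)
11. Evans, L.C.: Partial Differential Equations, 2nd edn. American Mathematical Society, Providence (2010)
12. Griewank, A., Strogies, N.: Duality results for stationary problems of open pit mine planning in a continuous function framework. Comput. Appl. Math. **30**, 197–215 (2011)
13. Kohn, R.V., Müller, S.: Surface energy and microstructure in coherent phase transitions. Commun. Pure Appl. Math. **47**, 405–435 (1994)
14. Lerchs, H., Grossmann, I.F.: Optimum design of open pit mines. Trans. CIM **58**, 47–54 (1965)
15. Müller, S.: Singular perturbations as a selection criterion for periodic minimizing sequences. Calc. Var. Partial Differ. Equ. **1**, 169–204 (1993)
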